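\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\ZZ}{\mathscr{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\weak}{\rightharpoonup}
\DeclareMathOperator{\dist}{dist}

\title{Optimal decomposition of flow data without compact embeddings or path constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

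\begin{document}
\maketitle

\begin{abstract}
We consider the best approximation of data by transformed modes when coefficients, paths, and modes are all unknown. Black, Schulze, and Unger obtained a minimizer from a compact embedding and norm bounds on all three unknowns. We show that neither the compact embedding nor any regularity of the paths is needed. With an arbitrarily small quadratic penalty on coefficients and modes, the paths may even be completely unrestricted shifts of the whole space. This holds for all data over the complex numbers, and for zero-mean or generic data over the reals. For shifts with no bound or penalty at all, we prove that a minimizer exists for all data if, and only if, there is a single reference frame. Three examples illustrate the role of the assumptions.
\end{abstract}

\section{Introduction}

Model order reduction by proper orthogonal decomposition (POD) \cite{GubV17} approximates data $z(t,x)$ in a fixed subspace of small dimension. When the data contain moving structures, an accurate subspace of this kind often does not exist; see the survey \cite{HesPU26}. The shifted POD \cite{ReiSSM18,BlaSU20} lets each mode $\varphi_i$ travel along a path $p_i$, which leads to the problem
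\begin{equation}\label{eq:spod}
 \min_{\alpha,p,\varphi}\ \frac12\int_0^T\Big\|z(t,\cdot)-\sum_{i=1}^r\alpha_i(t)\,\varphi_i(\cdot-p_i(t))\Big\|^2\dd t .
\end{equation}
Modes that are required to share a path form a \emph{reference frame}.

For prescribed paths, a minimizer exists if coefficients and modes are bounded or penalized \cite[Thm.~4.6, Rem.~4.7]{BlaSU20}, and the case of one frame reduces to POD \cite[Thm.~4.8]{BlaSU20}. The result closest to ours is due to Black, Schulze, and Unger \cite[Thm.~3]{BlaSU21}, who also optimize the paths. They bound the coefficients in $L^2$, the paths in $H^1$, and the modes in a compactly embedded space. The last requirement rules out, for instance, $H^1(\R^d)\subseteq L^2(\R^d)$. Their computations use none of these bounds, and they leave open whether the resulting problem is solvable. The nuclear-norm formulations in \cite{Rei21,KraMZRS24} are discrete and take the paths as given. In neighboring fields, existence is known for Fr\'echet means of finitely many curves modulo periodic shifts \cite[Prop.~3.3]{KueH26} and for optimal unions of invariant subspaces \cite{AldT11}. Neither setting involves a sum of modes, each with its own unknown shift.

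To our knowledge, it has not been determined which restrictions are needed to solve \eqref{eq:spod}. We obtain the following results.
\begin{enumerate}
\item Theorem~\ref{thm:bounded} and Corollary~\ref{cor:bsu} remove the compact embedding from \cite[Thm.~3]{BlaSU21} for a class of transformations that includes all strongly continuous unitary families. The $H^1$ bound on the paths can be replaced by an $L^\infty$ bound, and it can be dropped for periodic transformations.
\item Theorem~\ref{thm:free} treats unrestricted paths for noncompact groups such as the shifts of $\R^d$, with a quadratic penalty on coefficients and modes only. Here the modes of a minimizing sequence can break into pieces that drift apart, and this cannot be excluded (Example~\ref{ex:split}). We solve a problem on many copies of the space and reassemble the pieces by averaging. For real scalars, we assume a condition on the low frequencies that holds for zero-mean data and for generic data.
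\item Theorem~\ref{thm:iff} shows that \eqref{eq:spod} itself, on the torus or on $\R^d$, is solvable for all data exactly when there is one frame. With more frames, existence fails for analytic data. Theorem~\ref{thm:remedies} gives two existence statements that still need no bound or penalty.
\end{enumerate}

\paragraph{Notation}
We write $\K$ for $\R$ or $\C$, $\weak$ for weak convergence, and $1_E$ for the indicator function of $E$. Products of Hilbert spaces carry the Hilbert norm, and we omit the index of a norm when the space is clear. The spatial domain $\Omega$ is either $\R^d$ or the torus $(\R/2\pi\Z)^d$, with frequency set $\widehat\Omega=\R^d$ or $\Z^d$. The unitary spatial Fourier transform of $f$ is $\hat f$. For data $z$, we regard $\hat z(\xi)$ as an element of $L^2(0,T;\C)$.

\section{Preliminaries and problem formulation}

Let $\X$ be a separable Hilbert space over $\K$ with $\dim\X\ge r$, and let $z\in\HH:=L^2(0,T;\X)$. For $i=1,\dots,r$ and $s\in\R^d$, let $\T_i(s)$ be a bounded linear operator on $\X$. Fix a partition of $\{1,\dots,r\}$ into $q$ nonempty frames. The setting of \cite[Thm.~3]{BlaSU21} is $q=r$ and $\K=\R$.

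A \emph{decomposition} $w=(\alpha,p,\varphi)$ consists of coefficients $\alpha\in L^2(0,T;\K^r)$, modes $\varphi\in\X^r$, and measurable paths $p_i\colon(0,T)\to\R^d$ that coincide within each frame. The set of decompositions is denoted by $\ZZ$. For $\lambda\ge0$, put
\begin{equation}\label{eq:cost}
 \beta(w):=\sum_{i=1}^r\alpha_i\T_i(p_i)\varphi_i,\qquad
 J_\lambda(w):=\frac12\|z-\beta(w)\|_{\HH}^2+\frac\lambda2\big(\|\alpha\|^2+\|\varphi\|^2\big).
\end{equation}
For the constrained problem we use the following hypothesis.

\begin{assumption}\label{ass:weak}
The set $P\subseteq\R^d$ is nonempty and compact, and the sets $K_i\subseteq\X$ are nonempty and weakly sequentially compact. If $s^n\to s$ in $P$ and $\psi^n\weak\psi$ in $K_i$, then $\T_i(s^n)\psi^n\weak\T_i(s)\psi$.
\end{assumption}

Since weakly convergent sequences are bounded, $\T_i(s)\psi$ is then bounded on $P\times K_i$. It is also weakly continuous in $s$. By Pettis' theorem, $\beta(w)\in\HH$ whenever $\varphi_i\in K_i$ and the paths take values in $P$. For a set $\mathcal P$ of such paths and $C>0$, define
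\[
 \mathcal A_C:=\{w\in\ZZ : \|\alpha_i\|_{L^2}\le C,\ p\in\mathcal P,\ \varphi_i\in K_i\text{ for all }i\}.
\]
For the unconstrained problem we require a group structure.

\begin{assumption}\label{ass:group}
All $\T_i$ equal one strongly continuous unitary representation $\T$ of $(\R^d,+)$. It is either \emph{periodic}, meaning $\T(s)=I$ for $s\in2\pi\Z^d$, or \emph{mixing}, meaning $\T(s)\psi\weak0$ as $|s|\to\infty$ for every $\psi\in\X$.
\end{assumption}

The \emph{shift} $\T(s)\psi=\psi(\cdot-s)$ on $L^2(\Omega;\K)$ is periodic on the torus and mixing on $\R^d$. The dilations $\psi\mapsto\ee^{-s/2}\psi(\ee^{-s}\,\cdot)$ of $L^2(\R)$ are mixing as well. Under Assumption~\ref{ass:group} we have $\|\alpha_i\T(p_i)\varphi_i\|=\|\alpha_i\|\,\|\varphi_i\|$, and we study
\begin{equation}\label{eq:free}
 V_\lambda:=\inf_{w\in\ZZ}J_\lambda(w).
\end{equation}
For the shift and $\lambda=0$, this is \eqref{eq:spod}. By dominated convergence, $J_\lambda$ is continuous under almost everywhere convergence of the paths. Hence restricting to smooth paths does not change $V_\lambda$. It can, however, destroy all minimizers (Example~\ref{ex:jump}).

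We rely on two classical tools.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] \textup{(Fatou's lemma in several dimensions \cite{Sch70}.)} Let $f^n\colon(0,T)\to[0,\infty)^m$ be integrable, and suppose that $\int f^n$ converges. Then there is an integrable $f$ such that $f(t)$ is a limit point of $(f^n(t))_n$ for almost every $t$, and $\int f\le\lim\int f^n$ componentwise.
\item[(b)] \textup{(Measurable selection \cite[Thm.~III.22]{CasV77}.)} Let $S$ be a Polish space, and let $G\subseteq(0,T)\times S$ belong to the product of the Lebesgue and Borel $\sigma$-algebras. If almost all $t$-sections of $G$ are nonempty, then there is a measurable $g$ with $(t,g(t))\in G$ almost everywhere.
\end{enumerate}
\end{lemma}

\section{Main results}

We begin with the constrained problem. Measurable paths need not have a subsequence that converges almost everywhere, so we let the subsequence depend on time. This way of proving existence without convexity comes from mathematical economics \cite{AumP65,Bal84}.

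\begin{theorem}\label{thm:bounded}
Let Assumption~\ref{ass:weak} hold, and let $\mathcal P$ be
\begin{enumerate}
\item[(a)] the set of all measurable paths with values in $P$ that respect the frames, or
\item[(b)] a nonempty subset of it that is sequentially compact for convergence almost everywhere.
\end{enumerate}
Then $J_\lambda$ attains its minimum on $\mathcal A_C$ for all $z\in\HH$, $C>0$, and $\lambda\ge0$.
\end{theorem}

\begin{proof}
Let $w^n=(\alpha^n,p^n,\varphi^n)$ be a minimizing sequence, and put $\rho^n:=z-\beta(w^n)$. We may assume that $\varphi_i^n\weak\varphi_i\in K_i$. In case (b), we may also assume that $p^n$ converges almost everywhere to an element of $\mathcal P$. Let $x^n(t)$ list the real coordinates of $(\alpha^n(t),p^n(t))$, with positive and negative parts $x^n_\pm(t)$, and set
\[
 f^n:=\big(\|\rho^n(\cdot)\|_\X^2,\ |\alpha_1^n|^2,\dots,|\alpha_r^n|^2,\ x^n_+,\ x^n_-\big).
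\]
The integrals of $f^n$ are bounded, so they converge along a subsequence. Lemma~\ref{lem:tools}(a) provides $f=(f_0,f_1,\dots,f_r,x_+,x_-)$. Let $(\alpha,p)$ be the measurable function with coordinates $x_+-x_-$.

For almost every $t$, there is a subsequence along which $f^n(t)\to f(t)$, and hence $(\alpha^n(t),p^n(t))\to(\alpha(t),p(t))$. This gives $|\alpha_i|^2=f_i$ and, in both cases, $p\in\mathcal P$. Since $\int f_i\le C^2$, the decomposition $w:=(\alpha,p,\varphi)$ lies in $\mathcal A_C$. Along the same subsequence, Assumption~\ref{ass:weak} yields $\rho^n(t)\weak z(t)-\beta(w)(t)$. Thus $\|z(t)-\beta(w)(t)\|^2\le f_0(t)$, and
\[
 2J_\lambda(w)\le\int_0^T\Big(f_0+\lambda\sum_{i=1}^r f_i\Big)\dd t+\lambda\liminf_n\|\varphi^n\|^2\le2\lim_nJ_\lambda(w^n).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:bsu}
Let $\Y$ be a reflexive Banach space that is continuously embedded in $\X$. Suppose that
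\begin{enumerate}
\item[(a)] the adjoints $\T_i(s)^*$ are strongly continuous in $s$, or
\item[(b)] the embedding is compact, $\T_i(\cdot)\psi$ is continuous for $\psi\in\Y$, and $\|\T_i(\cdot)\|$ is locally bounded.
\end{enumerate}
Then, for all $z\in\HH$ and $C>0$, the functional $J_0$ has a minimizer subject to
\[
 \|\alpha_i\|_{L^2}\le C,\qquad\|p_i\|_{H^1}\le C,\qquad\|\varphi_i\|_\Y\le C\qquad(i=1,\dots,r).
\]
The same holds with $L^\infty$ in place of $H^1$. If the $\T_i$ are $2\pi\Z^d$-periodic, it holds with no constraint on the paths.
\end{corollary}

\begin{proof}
Let $K_i$ be the closed ball of radius $C$ in $\Y$. It is weakly sequentially compact in $\X$. In case (a), Assumption~\ref{ass:weak} follows for any compact $P$ from $\langle\T_i(s^n)\psi^n,v\rangle=\langle\psi^n,\T_i(s^n)^*v\rangle$. In case (b), weak convergence in $K_i$ implies norm convergence in $\X$, and we use
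\[
 \|\T_i(s^n)\psi^n-\T_i(s)\psi\|\le\|\T_i(s^n)\|\,\|\psi^n-\psi\|+\|(\T_i(s^n)-\T_i(s))\psi\|.
\]
Closed balls of $H^1(0,T;\R^d)$ are compact for uniform convergence, so Theorem~\ref{thm:bounded}(b) gives the first claim. The others follow from Theorem~\ref{thm:bounded}(a), with $P$ a ball or $P=[0,2\pi]^d$.
\end{proof}

Case (a) covers every strongly continuous unitary family and allows $\Y=\X$. Case (b) with $H^1$ paths is \cite[Thm.~3]{BlaSU21}. Local boundedness is not listed there, but it is used implicitly and cannot be omitted (Example~\ref{ex:cont}).

We now remove the remaining bound on the paths.

\begin{theorem}\label{thm:free}
Let Assumption~\ref{ass:group} hold, and let $\lambda>0$ and $z\in\HH$. For any number of modes and frames, the infimum \eqref{eq:free} is attained in each of the following cases:
\begin{enumerate}
\item[(a)] $\T$ is periodic;
\item[(b)] $\T$ is mixing and $\K=\C$;
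\item[(c)] $\T$ is the shift on $L^2(\R^d;\R)$ and
\begin{equation}\label{eq:low}
 \liminf_{\eps\downarrow0}\ \eps^{-d}\int_{|\xi|<\eps}\|\hat z(\xi)\|^2\dd\xi=0.
\end{equation}
\end{enumerate}
\end{theorem}

The proof uses an enlarged problem. For a countable torsion-free abelian group $\Gamma$, consider $\ell^2(\Gamma;\X)$ with the unitary operators
\[
 (\T(s,\gamma)\psi)_\sigma:=\T(s)\psi_{\sigma-\gamma},\qquad s\in\R^d,\quad\gamma,\sigma\in\Gamma .
\]
We call the copy of $\X$ with index $\sigma$ a \emph{sheet}, and we place $z$ on sheet $0$. A \emph{$\Gamma$-decomposition} has coefficients as before, modes $\varphi_i\in\ell^2(\Gamma;\X)$, and measurable paths $(p_i,\gamma_i)$ in $\R^d\times\Gamma$ that coincide within each frame. Its cost $J_\lambda^\Gamma$ is given by \eqref{eq:cost} in the enlarged space. For $\Gamma=\{0\}$ we recover $\ZZ$. The next lemma is proved in Appendix~\ref{app:sheets}.

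\begin{lemma}\label{lem:sheets}
Let $\T$ be mixing and $\lambda\ge0$.
\begin{enumerate}
\item[(a)] Every $\Gamma$-decomposition has cost at least $V_\lambda$.
\item[(b)] If $w^n\in\ZZ$ have bounded coefficients and modes, then there are a group $\Gamma$ and a $\Gamma$-decomposition with cost at most $\liminf_n J_\lambda(w^n)$. For the real shift, it has nonnegative coefficients and modes if all $w^n$ do.
\item[(c)] If $\lambda>0$, then for every $\Gamma$-decomposition there are $N\ge0$ and a $\Z^N$-decomposition whose cost is no larger.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Since $\lambda>0$, a minimizing sequence has bounded coefficients and modes. Case (a) therefore follows from Theorem~\ref{thm:bounded}(a), with $P=[0,2\pi]^d$, large $C$, and large balls $K_i$. In the mixing case, Lemma~\ref{lem:sheets} yields a $\Z^N$-decomposition $(\alpha,(p,\gamma),\varphi)$ of cost exactly $V_\lambda$. If $N=0$, we are done, so assume $N\ge1$. Integrals over $\theta\in(\R/2\pi\Z)^N$ and over its components are normalized to total mass one.

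\emph{Case (b).} We use a Floquet--Bloch transform in the sheet index. Set
\[
 \alpha_i^\theta:=\ee^{-\ii\theta\cdot\gamma_i}\alpha_i,\qquad
 \varphi_i^\theta:=\sum_{\sigma\in\Z^N}\ee^{-\ii\theta\cdot\sigma}\varphi_{i,\sigma},
\]
where the series converges in $L^2$ with respect to $\theta$. The transform of the residual is $z-\beta(\alpha^\theta,p,\varphi^\theta)$. Parseval's identity thus gives
\[
 \int J_\lambda(\alpha^\theta,p,\varphi^\theta)\dd\theta=V_\lambda .
\]
The integrand is at least $V_\lambda$. Hence almost every $\theta$ provides a minimizer.

\emph{Case (c).} The coefficients $\alpha_i^\theta$ are no longer admissible. Instead, we show that $N$ can be lowered by one without changing the cost, which proves the claim by induction.

First we eliminate the modes. Define $U(\xi,\theta)\colon\C^r\to L^2(0,T;\C)$ and $j(\xi,\theta)$ by
\[
 U(\xi,\theta)c:=\sum_{i=1}^rc_i\alpha_i\ee^{-\ii(\xi\cdot p_i+\theta\cdot\gamma_i)},\qquad
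 j(\xi,\theta):=\min_{c\in\C^r}\big(\|\hat z(\xi)-U(\xi,\theta)c\|^2+\lambda|c|^2\big).
\]
The map $U$ is continuous by dominated convergence, and the unique minimizer is $c(\xi,\theta)=(\lambda I+U^*U)^{-1}U^*\hat z(\xi)$. Consequently, $c$ and $j$ are measurable, and they are continuous in $\theta$. Comparison with $c=0$ gives
\begin{equation}\label{eq:j}
 \lambda|c(\xi,\theta)|^2\le j(\xi,\theta)\le\|\hat z(\xi)\|^2 .
\end{equation}
Since $z$ and $\alpha$ are real, $c(-\xi,-\theta)=\overline{c(\xi,\theta)}$. Thus $c$ is the Fourier transform of real square-integrable modes on $\R^d\times\Z^N$. By Plancherel's theorem,
\begin{equation}\label{eq:reduced}
 \min_\varphi\,2J_\lambda^{\Z^N}(\alpha,(p,\gamma),\varphi)=\lambda\|\alpha\|^2+\int_{\R^d}\!\int j(\xi,\theta)\dd\theta\dd\xi .
\end{equation}
This identity holds for all real coefficients, all paths, and all $N\geq0$. For our decomposition, both sides equal $2V_\lambda$ by Lemma~\ref{lem:sheets}(a).

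Next we turn the last sheet coordinate into a finite spatial offset. Write $\gamma_i=(\gamma_i',\nu_i)\in\Z^{N-1}\times\Z$ and $\theta=(\theta',\tau)$, and put
\[
 h(\xi,\tau):=\int j(\xi,\theta',\tau)\dd\theta'-\int j(\xi,\theta)\dd\theta .
\]
The function $h(\xi,\cdot)$ is continuous and $2\pi$-periodic, has mean zero, and satisfies $|h(\xi,\tau)|\le\|\hat z(\xi)\|^2$. For $s\in\R^d$, consider the coefficients $\alpha$ and the paths $(p_i+\nu_is,\gamma_i')$ in $\R^d\times\Z^{N-1}$. They respect the frames, and their integrand in \eqref{eq:reduced} is $j(\xi,\theta',\xi\cdot s)$. With optimal modes, their cost is therefore
\[
 V_\lambda+\tfrac12\Delta(s),\qquad\Delta(s):=\int_{\R^d}h(\xi,\xi\cdot s)\dd\xi .
\]
The function $\Delta$ is continuous by dominated convergence and nonnegative by Lemma~\ref{lem:sheets}(a).

To show that $\Delta$ vanishes, we adapt the classical argument that a nonzero function with a spectral gap at the origin changes sign. Choose a Schwartz function $k\ge0$ with $k(0)=1$ whose Fourier transform is supported in the open unit ball. If $|\xi|\ge\eps$, then
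\[
 \int_{\R^d}k(\eps s)\,\ee^{\ii m\xi\cdot s}\dd s=0\qquad\text{for all }m\in\Z\setminus\{0\}.
\]
By Fej\'er's theorem, $h(\xi,\cdot)$ is a uniform limit of trigonometric polynomials without constant term. Hence $\int k(\eps s)h(\xi,\xi\cdot s)\dd s=0$ for $|\xi|\ge\eps$. Fubini's theorem now gives
\[
 \int_{\R^d}k(\eps s)\Delta(s)\dd s\le\|k\|_{L^1}\,\eps^{-d}\int_{|\xi|<\eps}\|\hat z(\xi)\|^2\dd\xi .
\]
Let $\eps\to0$ along a sequence realizing \eqref{eq:low}. Fatou's lemma yields $\int\Delta\le0$, so $\Delta\equiv0$. We have found a $\Z^{N-1}$-decomposition of cost $V_\lambda$.
\end{proof}

\begin{remark}
Condition \eqref{eq:low} holds if in addition $z\in L^2(0,T;L^1(\R^d))$ and $\int z(t,x)\dd x=0$ for almost every $t$. Indeed, $\hat z$ is then continuous and vanishes at $0$. The set of all data satisfying \eqref{eq:low} is
\[
 \bigcap_{m\ge1}\ \bigcup_{0<\eps<1/m}\Big\{z\in\HH:\eps^{-d}\int_{|\xi|<\eps}\|\hat z(\xi)\|^2\dd\xi<\frac1m\Big\}.
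\]
It contains all data with $\hat z=0$ near the origin, and is therefore a dense $G_\delta$ subset of $\HH$.
\end{remark}

\begin{remark}
For the shift on either domain and $\lambda>0$, regularity of the modes need not be imposed. The Fourier transform of optimal modes is the function $c$ above with $N=0$. By \eqref{eq:j}, every minimizer satisfies
\[
 \lambda\sum_{i=1}^r\|\varphi_i\|_{H^m(\Omega)}^2\le\|z\|_{L^2(0,T;H^m(\Omega))}^2\qquad\text{for all }m\ge0 .
\]
\end{remark}

It remains to decide whether the penalty can be dropped. The counterexample below uses a difference quotient, as in ill-posed low-rank tensor approximation \cite{SilL08}. The additional task is to exclude exact representations with arbitrary modes and measurable paths.

\begin{theorem}\label{thm:iff}
Let $\T$ be the shift on $L^2(\Omega;\K)$, on the torus or on $\R^d$, and fix any partition of $r$ modes into $q$ frames. Then $V_0$ is attained for every $z\in\HH$ if, and only if, $q=1$. For $q\ge2$, there are data, polynomial in $t$ and analytic in $x$, for which $V_0=0$ is not attained.
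\end{theorem}

\begin{proof}
\emph{One frame.} Enlarge the span of the modes to dimension $r$, choose an orthonormal basis, and compute the coefficients by orthogonal projection. This does not increase $J_0$. Hence there is a minimizing sequence with $\|\varphi_i^n\|=1$ and $\|\alpha_i^n\|\le\|z\|$. On the torus, Theorem~\ref{thm:bounded}(a) applies.

On $\R^d$, Lemma~\ref{lem:sheets}(b) gives a $\Gamma$-decomposition with a single path $(p,\gamma)$ and cost at most $V_0$. Put $v(t):=\T(-p(t))z(t)$, and let $\tilde v(t)$ be this vector placed on sheet $-\gamma(t)$. The span $W$ of the modes satisfies
\[
 \frac12\int_0^T\dist(\tilde v(t),W)^2\dd t\le V_0 .
\]
Among subspaces of dimension at most $r$, the left side is minimized by the span of $r$ leading eigenvectors of the compact nonnegative operator $\int_0^T\langle\cdot,\tilde v(t)\rangle\tilde v(t)\dd t$. This is the optimality of POD \cite{GubV17}. The operator leaves every sheet invariant, so we may assume that $W$ is spanned by $r$ vectors, each supported on one sheet. Let $W_0\subseteq\X$ be the span of their nonzero components.

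The projection of $\tilde v(t)$ onto $W$ lies on sheet $-\gamma(t)$, and its component there belongs to $W_0$. Thus $\dist(v(t),W_0)\le\dist(\tilde v(t),W)$. The path $p$, an orthonormal basis of $W_0$ padded with zeros, and the projection coefficients of $v$ form a minimizer.

\emph{Several frames.} Number the modes so that $1$ and $2$ lie in different frames. Define $f$ by $\hat f(\xi)=\ee^{-|\xi|^2}$ on $\widehat\Omega$, put $D:=\partial/\partial x_1$, and set
\begin{equation}\label{eq:data}
 z(t):=t^2f+tDf+D^2f+\sum_{l=3}^rt^lD^lf=\sum_{l=0}^rt^{\pi(l)}D^lf,
\end{equation}
where the permutation $\pi$ exchanges $0$ and $2$. For $\eps>0$, choose
\[
 (\alpha_1,\varphi_1)=(t^2-\eps^{-1},f),\quad(\alpha_2,\varphi_2)=(\eps^{-1},f+\eps D^2f),\quad(\alpha_l,\varphi_l)=(t^l,D^lf)\ \ (l\ge3).
\]
Give the frame of mode $2$ the path $-\eps te_1$, where $e_1$ is the first unit vector, and give all other frames the path $0$. Since $\eps^{-1}(f(\cdot+\eps te_1)-f)\to tDf$ in $\HH$, the approximations converge to $z$ as $\eps\to0$. Hence $V_0=0$.

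Suppose that $z=\beta(w)$ for some $w\in\ZZ$. Pick distinct times $t_0,\dots,t_r$ at which this identity holds. Then
\[
 \widehat{z(t_m)}(\xi)=\sum_{i=1}^rA_{mi}(\xi)\hat\varphi_i(\xi),\qquad A_{mi}(\xi):=\alpha_i(t_m)\ee^{-\ii\xi\cdot p_i(t_m)} .
\]
The entries of the $(r+1)\times r$ matrix $A$ lie in the commutative ring $\mathscr R$ of functions on $\widehat\Omega$ that are finite sums $\sum_\nu c_\nu\ee^{-\ii\xi\cdot s_\nu}$ with $c_\nu\in\C$ and $s_\nu\in\R^d$.

There are $g_0,\dots,g_r\in\mathscr R$, not all zero, with $\sum_mg_mA_{mi}=0$ for every $i$. This is clear if $A=0$. Otherwise, take a nonzero minor of maximal size, adjoin one further row, and use the signed maximal minors of the resulting submatrix as weights on its rows. Each sum $\sum_mg_mA_{mi}$ is then, up to sign, a larger minor of $A$ or a determinant with a repeated column, and so it vanishes.

It follows that $\sum_mg_m\widehat{z(t_m)}=0$, and by continuity this holds at every frequency. Division by $\hat f$ gives
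\begin{equation}\label{eq:relation}
 \sum_{l=0}^rh_l(\xi)(\ii\xi_1)^l=0\quad\text{on }\widehat\Omega,\qquad h_l:=\sum_{m=0}^rt_m^{\pi(l)}g_m\in\mathscr R .
\end{equation}
The Vandermonde matrix is invertible, so some $h_l$ is nonzero. Let $L$ be the largest such index, and fix $\xi$ with $h_L(\xi)\ne0$. By Dirichlet's simultaneous approximation theorem, there are integers $n\to\infty$ along which $\ee^{-\ii ne_1\cdot s_\nu}\to1$ for the finitely many $s_\nu$ occurring in $h_L$. Evaluate \eqref{eq:relation} at $\xi+ne_1$ and divide by $(\ii n)^L$. All $h_l$ are bounded, so the limit reads $h_L(\xi)=0$. This is a contradiction.
\end{proof}

\begin{remark}
The approximating paths above tend to zero in $H^1$, and the modes are bounded in every $H^m(\Omega)$. After rescaling the modes, they satisfy the path and mode constraints of Corollary~\ref{cor:bsu} with $\Y=H^m(\Omega)$, for any $C>0$ and small $\eps$. Dropping only the bound on the coefficients thus already destroys existence when $q\ge2$.
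\end{remark}

The failure in Theorem~\ref{thm:iff} comes from large terms that cancel. On the torus, it affects the factors but not the approximation itself. Moreover, cancellation can be prevented by a sign condition, an idea used by Lim and Comon for tensors \cite{LimC09}.

\begin{theorem}\label{thm:remedies}
Let $\T$ be the shift on $L^2(\Omega;\K)$, and let $z\in\HH$.
\begin{enumerate}
\item[(a)] On the torus, for any frames, $z$ has a best approximation in the norm closure of $\beta(\ZZ)$.
\item[(b)] Let $\K=\R$ and $q=r$. On both domains, $J_0$ attains its minimum over the decompositions with $\alpha_i\ge0$ and $\varphi_i\ge0$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $w^n$ be a minimizing sequence for $J_0$, and put $y^n:=\beta(w^n)$. The projection $\Pi_m$ onto the frequencies $|\xi|\le m$ has finite rank and commutes with shifts. Let $M_m^n$ be the set of vectors $\sum_ia_i\T(s_i)\Pi_m\varphi_i^n$, where $a\in\K^r$ and the $s_i$ coincide within frames. The functions $\dist(\cdot,M_m^n)$ on $\Pi_m\X$ are $1$-Lipschitz and vanish at $0$. By the Arzel\`a--Ascoli theorem and a diagonal argument, we may assume that for each $m$ they converge locally uniformly to a function $\delta_m$. The set
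\[
 M:=\{v\in\X:\delta_m(\Pi_mv)=0\text{ for all }m\}
\]
is closed and contains $0$.

Put $\ell(t):=\liminf_n\|z(t)-y^n(t)\|^2$. Fatou's lemma gives $\int\ell\le2V_0$. For almost every $t$, choose a subsequence that realizes $\ell(t)$ and along which $y^n(t)\weak v$. Then $\|z(t)-v\|^2\le\ell(t)$. Also $v\in M$, because $\Pi_my^n(t)\in M_m^n$ converges in norm to $\Pi_mv$. Lemma~\ref{lem:tools}(b) yields a measurable $y$ with values in $M$ and $\frac12\|z-y\|^2\le V_0$.

It remains to show that $y\in\overline{\beta(\ZZ)}$. Since $y$ is a limit in $\HH$ of simple functions with values in $M$, it suffices to treat $\Pi_m\tilde y$ for such a function $\tilde y$ and fixed $m$. The distance of each of its finitely many values to $M_m^n$ tends to zero. Hence $\Pi_m\tilde y$ is a limit of approximations with modes $\Pi_m\varphi^n$ and finitely valued coefficients and paths.

(b) All summands of $\beta(w)$ are nonnegative, so $\|\alpha_i\|\,\|\varphi_i\|\le\|\beta(w)\|$. After rescaling, and setting both factors to zero if one vanishes, a minimizing sequence has bounded coefficients and modes. On the torus, the proof of Theorem~\ref{thm:bounded}(a) preserves their signs and gives a minimizer.

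On $\R^d$, take the nonnegative $\Gamma$-decomposition from Lemma~\ref{lem:sheets}(b). Denote its summands by $b_i:=\alpha_i\T(p_i,\gamma_i)\varphi_i$ and their components on sheet $0$ by $b_{i,0}$. Discarding the nonnegative cross terms on the other sheets gives
\[
 2J_0^\Gamma\ge\widetilde J:=\Big\|z-\sum_ib_{i,0}\Big\|^2+\sum_i\big(\|b_i\|^2-\|b_{i,0}\|^2\big).
\]
We replace the $b_i$, one at a time, by nonnegative summands on sheet $0$ without increasing $\widetilde J$. Afterwards $\widetilde J=2J_0$, which proves the claim.

Fix $i$ and put $z_i:=z-\sum_{l\ne i}b_{l,0}$. The part of $\widetilde J$ that depends on $b_i$ is $\|b_i\|^2-2\langle z_i,b_{i,0}\rangle$. We have $b_{i,0}=\sum_\sigma y_\sigma$ with
\[
 y_\sigma:=1_{\{\gamma_i=-\sigma\}}\,\alpha_i\T(p_i)\varphi_{i,\sigma},\qquad\sum_\sigma\|y_\sigma\|\le\|\alpha_i\|\,\|\varphi_i\|=\|b_i\|,
\]
by the Cauchy--Schwarz inequality. The $y_\sigma$ have disjoint supports in time. Hence the numbers $\kappa_\sigma:=\langle z_i,y_\sigma\rangle/\|y_\sigma\|$, defined for $y_\sigma\ne0$, are square summable. If none is positive, replace $b_i$ by $0$. Otherwise there is a largest one, say $\kappa_\tau>0$, and
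\[
 \|b_i\|^2-2\langle z_i,b_{i,0}\rangle\ge\|b_i\|^2-2\kappa_\tau\|b_i\|\ge-\kappa_\tau^2 .
\]
The admissible summand $\kappa_\tau y_\tau/\|y_\tau\|$ attains the value $-\kappa_\tau^2$, and we use it in place of $b_i$.
\end{proof}

\section{Examples}

The following examples are real and use one mode.

\begin{example}[Continuity of the transformations]\label{ex:cont}
Let $\X=\ell^2$ with unit vectors $e_k$, $k\ge1$. Let $\Y$ be the compactly embedded Hilbert space with orthonormal basis $b_k:=e_k/k$. Choose continuous functions $\chi_k\colon\R\to[0,1]$ with maximum $1$ and support in $(\frac1{k+1},\frac1k)$, and define
\[
 \T(s)\psi:=\sum_{k\ge2}\big(1-\tfrac1k\big)\chi_k(s)\langle\psi,b_k\rangle_\Y\,e_1 .
\]
For each $s$, at most one term is present, so $\T(s)$ extends to a bounded operator on $\X$ with range in $\Y$. For $\psi\in\Y$, the map $\T(\cdot)\psi$ is bounded and continuous, since $\langle\psi,b_k\rangle_\Y\to0$.

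Take $T=C=1$ and $z\equiv e_1$. Under the constraints of Corollary~\ref{cor:bsu}, we have $\|\T(p(t))\varphi\|<1$ for all $t$, and therefore $J_0>0$. On the other hand, $\alpha\equiv1$, $\varphi=b_k$, and a constant path with $\chi_k(p)=1$ give $J_0=1/(2k^2)$. There is no minimizer, so local boundedness is needed in Corollary~\ref{cor:bsu}(b) and in \cite[Thm.~3]{BlaSU21}.

The same construction with $\Y=\X$ and $b_k=e_k$ is uniformly bounded and strongly continuous. Thus continuity of the adjoints in Corollary~\ref{cor:bsu}(a) cannot be replaced by continuity of the operators themselves.
\end{example}

\begin{example}[Optimal paths may jump]\label{ex:jump}
Consider the shift on the circle with $T=2$. Let $z(t,x)$ equal $\ee^{-1/(t-1)^2}\cos x$ for $t<1$ and $\ee^{-1/(t-1)^2}\sin x$ for $t>1$. These data are smooth and are represented exactly with $\varphi=\cos$ and $p=\frac\pi21_{(1,2)}$.

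Let $0\le\lambda<\|z\|$. We have $J_\lambda\ge\frac12\|z-\beta\|^2+\lambda\|\beta\|$, with equality if $\|\alpha\|=\|\varphi\|$. Hence every minimizer satisfies $\beta=(1-\lambda/\|z\|)z$. Its mode is a multiple of a shifted cosine. For some constant $c$, its path therefore lies in $c+\pi\Z$ for almost all $t<1$ and in $c+\frac\pi2+\pi\Z$ for almost all $t>1$. No such path is continuous, so the infimum over $H^1$ paths is not attained.
\end{example}

\begin{example}[Modes may split]\label{ex:split}
Consider the shift on $\R^d$ with $T=2$ and $0\le\lambda<1$. Let $f_1,f_2$ be unit vectors with disjoint Fourier supports, and put $z=1_{(0,1)}f_1+1_{(1,2)}f_2$. Then $\int_0^2\langle z,\T(p)\varphi\rangle^2\dd t\le\|\varphi\|^2$, so $\langle z,\beta\rangle\le\|\beta\|$ and $J_\lambda\ge1-\frac12(1-\lambda)^2$. With $c^2=(1-\lambda)/2$, equality holds for
\[
 \alpha\equiv c,\qquad p=-s\,1_{(1,2)},\qquad\varphi=c\,(f_1+\T(s)f_2)
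\]
and every $s\in\R^d$. As $|s|\to\infty$, these optimal modes have no norm-convergent subsequence, even after recentering. The usual concentration-compactness strategy of excluding dichotomy \cite{Lio84} therefore cannot prove Theorem~\ref{thm:free}.
\end{example}

\section{Summary}

We have examined which restrictions are needed for a best approximation by transformed modes. For the periodic shift, $L^2$ bounds on coefficients and modes suffice, and they can be omitted for all data exactly when there is one frame. The same characterization of the problem without bounds holds on the whole space. There, a quadratic penalty restores existence with unrestricted paths, for all data in the complex case and under \eqref{eq:low} in the real case.

Two questions remain open for several frames on $\R^d$ with unbounded paths. We do not know whether \eqref{eq:low} can be omitted, nor whether the penalty can be replaced by prescribed norm bounds on coefficients and modes.

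\appendix
\section{Decompositions on several sheets}\label{app:sheets}

We prove Lemma~\ref{lem:sheets}. The first step of part (b) is the standard profile extraction \cite{Lio84,Ger98}, and placing separated profiles on separate copies of the space follows an idea used in \cite{MukV16}. In our problem the copies must form a group, because the paths move the profiles of different modes onto each other.

We say that two sequences in $\R^d$ \emph{separate} if their distance tends to infinity. Suppose that $x^n$ is bounded in $\X$ or $\X^r$, that the sequences $s_j=(s_j^n)_n$ separate pairwise, and that $\T(-s_j^n)x^n\weak x_j$. For any finite set of indices, mixing gives
\[
 0\le\Big\|x^n-\sum_j\T(s_j^n)x_j\Big\|^2=\|x^n\|^2-\sum_j\|x_j\|^2+o(1).
\]
Thus, also for countably many indices,
\begin{equation}\label{eq:bessel}
 \sum_j\|x_j\|^2\le\liminf_n\|x^n\|^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sheets}(a)]
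For a finite set $F\subseteq\Gamma$ containing $0$, restrict the modes to the sheets in $F$. Wherever $\gamma_i(t)\notin F$, set $\alpha_i(t)=0$ and $\gamma_i(t)=0$. As $F$ exhausts $\Gamma$, the cost converges to the original one. We may therefore assume that the modes, the paths, and hence the residual $\rho=(\rho_\sigma)$ involve only finitely many sheets.

Since $\Gamma$ is countable and torsion-free, it embeds in a rational vector space of countable dimension. So there is an injective homomorphism $\iota\colon\Gamma\to\R^d$. Define $w^n=(\alpha,p^n,\varphi^n)\in\ZZ$ by
\[
 p_i^n:=p_i+n\iota(\gamma_i),\qquad\varphi_i^n:=\sum_\sigma\T(n\iota(\sigma))\varphi_{i,\sigma}.
\]
Then $z-\beta(w^n)=\sum_\sigma\T(n\iota(\sigma))\rho_\sigma$. By mixing and dominated convergence, all cross terms in the squared norms of these finite sums tend to zero. Hence $V_\lambda\le J_\lambda(w^n)\to J_\lambda^\Gamma$.
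\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sheets}(b)]
Pass to a subsequence along which $J_\lambda(w^n)$ converges to its lower limit.

\emph{Step 1: profiles.} Suppose that $s_1,\dots,s_m$ have been chosen, where $m\ge0$. Let $\eta_m$ be the supremum of the norms of all weak limits of $\T(-s^n)\varphi^n$, taken along subsequences on which $(s^n)$ separates from $s_1,\dots,s_m$. Choose such a sequence $s_{m+1}$ and such a subsequence, with a limit of norm at least $\eta_m/2$. Continue inductively and pass to the diagonal subsequence. By \eqref{eq:bessel}, $\sum_m\eta_m^2<\infty$, so $\eta_m\to0$. Consequently, along any further subsequence,
\begin{equation}\label{eq:vanish}
 (s^n)\text{ separates from every }s_j\quad\Longrightarrow\quad\T(-s^n)\varphi^n\weak0 .
\end{equation}

\emph{Step 2: the group.} After another diagonal extraction, each of the countably many rational linear combinations of the $s_j$ either converges or tends to infinity in norm. The convergent combinations form a subspace of the rational vector space of all combinations. Let $\Gamma$ be a complement of this subspace. It is countable and torsion-free, and its elements $\sigma=(\sigma^n)_n$ separate pairwise. Every $s_j$ stays at bounded distance from an element of $\Gamma$. Extracting once more, we may assume that
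\[
 \T(-\sigma^n)\varphi_i^n\weak\varphi_{i,\sigma}\qquad\text{for all }\sigma\in\Gamma\text{ and all }i .
\]
By \eqref{eq:bessel}, these limits define modes $\varphi\in\ell^2(\Gamma;\X)^r$ with $\|\varphi\|^2\le\liminf_n\|\varphi^n\|^2$.

\emph{Step 3: coefficients and paths.} Put $\rho^n:=z-\beta(w^n)$. Pass to a subsequence along which the integrals of $f^n:=(\|\rho^n(\cdot)\|^2,|\alpha^n|^2)$ converge, and let $f=(f_0,f_1)$ be given by Lemma~\ref{lem:tools}(a). For almost every $t$, choose a subsequence with $f^n(t)\to f(t)$ and $\alpha^n(t)\to a$. Refine it so that each frame falls into one of two cases.
\begin{itemize}
\item We have $p_i^n(t)-\gamma_i^n\to p_i$ for some $\gamma_i\in\Gamma$ and $p_i\in\R^d$. Then strong continuity and unitarity give, for every $\sigma\in\Gamma$,
\[
 \T(p_i^n(t)-\sigma^n)\varphi_i^n=\T(p_i^n(t)-\gamma_i^n)\,\T(\gamma_i^n-\sigma^n)\varphi_i^n\weak\T(p_i)\varphi_{i,\sigma-\gamma_i}.
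\]
\item The sequence $(p_i^n(t))_n$ separates from every element of $\Gamma$. Since $\Gamma$ is a group, $(\sigma^n-p_i^n(t))_n$ then separates from every $s_j$, for each $\sigma\in\Gamma$. By \eqref{eq:vanish}, $\T(p_i^n(t)-\sigma^n)\varphi_i^n\weak0$. In such a frame, replace $a_i$ by $0$ and put $(p_i,\gamma_i):=(0,0)$.
\end{itemize}
Mixing also gives $\T(-\sigma^n)z(t)\weak0$ for $\sigma\ne0$. Altogether, $\T(-\sigma^n)\rho^n(t)$ converges weakly to the component on sheet $\sigma$ of $z(t)-\sum_ia_i\T(p_i,\gamma_i)\varphi_i$. Using \eqref{eq:bessel}, we obtain
\begin{equation}\label{eq:select}
 \Big\|z(t)-\sum_{i=1}^ra_i\T(p_i,\gamma_i)\varphi_i\Big\|_{\ell^2(\Gamma;\X)}^2\le f_0(t),\qquad|a|^2\le f_1(t).
\end{equation}
The left sides are measurable in $t$ and continuous on the Polish space $\K^r\times(\R^d\times\Gamma)^q$, where $\Gamma$ is discrete. Lemma~\ref{lem:tools}(b) provides a measurable solution of \eqref{eq:select}. Integration and the bound on $\|\varphi\|$ give $J_\lambda^\Gamma\le\lim_nJ_\lambda(w^n)$.

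For nonnegative $w^n$ and the real shift, the weak limits $\varphi_{i,\sigma}$ and the numbers $a_i$ are nonnegative. We then make the selection with $a\in[0,\infty)^r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sheets}(c)]
Exhaust $\Gamma$ by an increasing sequence of finitely generated subgroups $\Gamma_m$. Each is isomorphic to some $\Z^N$. Split $\alpha_i=\alpha_i'+\alpha_i''$ with $\alpha_i':=1_{\{\gamma_i\in\Gamma_m\}}\alpha_i$, and split $\varphi_i=\varphi_i'+\varphi_i''$ with $\varphi_i':=Q\varphi_i$. Here $Q$ is the orthogonal projection onto the sheets in $\Gamma_m$. Keeping the paths, let $\beta'$ and $\beta''$ be the approximations formed from $(\alpha',\varphi')$ and $(\alpha'',\varphi'')$. Let $\rho$ be the original residual.

Because $\Gamma_m$ is a subgroup, the terms formed from $(\alpha',\varphi'')$ and $(\alpha'',\varphi')$ lie on sheets outside $\Gamma_m$. Hence
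\[
 z-\beta'=Q(\rho+\beta'').
\]
The function $\beta''$ vanishes outside $E_m:=\{t:\gamma_i(t)\notin\Gamma_m\text{ for some }i\}$, and
\[
 \|\beta''\|\le\sum_i\|\alpha_i''\|\,\|\varphi_i''\|\le\kappa_m:=\tfrac12\big(\|\alpha''\|^2+\|\varphi''\|^2\big).
\]
Passing to $(\alpha',\varphi')$ lowers the penalty by exactly $\lambda\kappa_m$. The total cost therefore changes by at most
\[
 \kappa_m\big(\|1_{E_m}\rho\|+\tfrac12\kappa_m-\lambda\big).
\]
Both $\|1_{E_m}\rho\|$ and $\kappa_m$ tend to zero, so this quantity is nonpositive for large $m$. Finally, reset $\gamma_i(t)$ to $0$ wherever it lies outside $\Gamma_m$. This respects the frames and does not affect $\beta'$. The result is the required $\Gamma_m$-decomposition.
\end{proof}

\end{document}
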